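# AdAdaGrad as Implemented: Sharp Iteration Complexity of Sample-Based Batch Size Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau, Liu and Kolar proved that AdAdaGrad and AdAdaGrad-Norm reach $\|\nabla F\|^2\le\varepsilon$ in $O(1/\varepsilon)$ iterations when each batch passes an exact variance test. Their algorithm, however, estimates the test from the current batch and uses the result to size the next one. We show that the guarantee does not extend to this algorithm, and we determine what replaces it. If the gradient noise has a bounded $q$th moment, $q\ge2$, the worst-case iteration complexity of AdAdaGrad-Norm with the approximate norm test of tolerance $\eta\in(0,1)$ is
$$\Theta\left(\Big(\frac{\log\log(1/\varepsilon)}{\varepsilon}\Big)^{q/(q-1)}\big(\log(1/\varepsilon)\big)^{-2\log_q(1/\eta)}\right).$$
Thus no finite moment restores the exact-test rate, and under bounded variance the test gains only a polylogarithmic factor over a fixed batch size. For SGD with a small constant step size and the same test, the complexity under bounded variance is superpolynomial, namely $\exp\big((1+o(1))\log^2(1/\varepsilon)/(4\log(1/\eta))\big)$. The lower bounds hold with probability arbitrarily close to one on two-dimensional finite sums. They also cover coordinate-wise AdAdaGrad, the coordinate-wise norm test and the augmented inner product test.

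## 1 Introduction

Adaptive sampling methods enlarge the batch when the noise in the batch gradient is large relative to the gradient itself (Byrd et al., 2012; Bollapragada et al., 2018). If the comparison uses the true variance and the true gradient, a stochastic method needs no more iterations, up to a constant, than gradient descent. Lau et al. (2024) proved this for AdaGrad-Norm and AdaGrad, obtaining the rate $O(1/K)$ after $K$ iterations in place of the usual $\widetilde O(1/\sqrt K)$.

Neither true quantity is available during training. Algorithm 1 of Lau et al. substitutes batch statistics, takes its step whether or not the batch passes, and enlarges the following batch if it fails. The authors state that their theorems concern only the exact test. This leaves open how much of the improvement belongs to the algorithm that is run.

There is a reason to expect that most of it does. A batch dominated by one outlier multiplies the batch size by about $\eta^{-2}$, so only $O(\log(1/\varepsilon))$ such batches can occur before the noise becomes negligible. We show that these few batches are enough to destroy the rate, because their effects compound. An outlier slows the optimizer down. A slower optimizer draws more samples, and so meets an outlier that is rarer and larger. Between outliers, the test sees no noise at all.

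### 1.1 Contributions

We first construct problems on which both adaptive gradient methods, with any of the tests of Lau et al., need $\widetilde\Omega(\varepsilon^{-q/(q-1)})$ iterations (Theorem 3). Only $O(\log\log(1/\varepsilon))$ batches along the run contain any noise.

We then prove an upper bound for AdAdaGrad-Norm with the norm test that matches this lower bound up to a constant factor (Theorem 4). Under bounded variance, the worst-case order of $\min_{k\le K}\|\nabla F(x_k)\|^2$ at a fixed confidence level is therefore
$$\frac{\log\log K}{\sqrt K\,(\log K)^{\log_2(1/\eta)}}.$$

Finally, we show that AdaSGD, the corresponding variant of SGD, has no polynomial complexity bound under bounded variance when its step size is constant. For small step sizes we identify the leading constant in the exponent (Theorem 5). To our knowledge, these are the first matching upper and lower iteration bounds for these sample-based schemes.

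**Scope of the results.** The bounds are worst-case statements for fixed algorithm parameters. The hard problem, including its number of data points, depends on $\varepsilon$. The exact-test guarantees are uniform over the same problems, so the two can be compared directly.

## 2 Related Work

### 2.1 Adaptive Sampling Methods

The norm test is due to Byrd et al. (2012), and the augmented inner product test to Bollapragada et al. (2018). Ostroukhov et al. (2024) and Lau et al. (2024) combined such tests with adaptive step sizes. The fast rates in these works assume exact tests. Bollapragada et al. observed that the sample versions can be too easy to pass when the batch is small.

The closest work on this gap is Jastrzębski (2026). He showed that, under an absolute continuity condition, no terminating sampling procedure can guarantee the exact variance condition. He also obtained an $O(1/K)$ rate for a lagged rule that sets batch sizes from a known variance bound. His impossibility result concerns the hypothesis of the exact-test theorems. We show that their conclusion fails for the sample-variance rule.

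### 2.2 Convergence Results and Lower Bounds

With a fixed batch size and bounded variance, AdaGrad-Norm needs $\widetilde O(\varepsilon^{-2})$ iterations (Faw et al., 2022; Wang et al., 2023). The $\Omega(\varepsilon^{-2})$ bound of Arjevani et al. (2023) counts samples, so it does not constrain the number of iterations when batches can grow. Jiang et al. (2024) and Liu (2026) gave lower bounds specific to AdaGrad without batch size adaptation.

Several ingredients of our proofs have precedents. Chezhegov et al. (2025) used one unlikely large gradient to inflate the AdaGrad accumulator. Jiang (2027), who credits related constructions of Jin et al. (2027), used large observations to carry the iterate up short ramps before a long shallow descent. Our upper bound uses the decorrelated step size technique of Ward et al. (2019). What is new here is the repeated compounding of outliers against a batch size that reacts to each of them, and the proof that no problem is worse.

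## 3 Problem Formulation

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\ell:=\log(1/\varepsilon)$ and $\mu_k:=\nabla F(x_k)$. The $\sigma$-algebra $\mathcal F_k$ contains everything drawn before step $k$, and $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$.

Positive constants $c,C$ may change from line to line. They may depend on the algorithm parameters and on the quantities $L,\Delta,\sigma,q,\delta$ introduced below. They do not depend on $\varepsilon$, the dimension, or the particular problem. Throughout, $\varepsilon$ is smaller than a constant of this kind.

### 3.2 Problem Setting

We minimize $F(x)=\mathbb E[f(x;\xi)]$ over $\mathbb R^d$, where $f(\cdot;\xi)$ is continuously differentiable and batches consist of independent copies of $\xi$. In the lower bounds, $\xi$ is uniform on a finite data set. The quantity of interest is
$$\tau_\varepsilon:=\inf\{k\ge1:\|\nabla F(x_k)\|^2\le\varepsilon\}.$$

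## 4 Adaptive Sampling Methods

We recall Algorithm 1 of Lau et al. (2024). At step $k$, draw $b_k$ per-sample gradients at $x_k$, where $b_1\ge2$. Let $g_k$ be their mean and $\widehat\Sigma_k$ their sample covariance, normalized by $b_k-1$. The next batch size is
$$b_{k+1}=\max\{b_k,\lceil\mathsf T_k\rceil\},$$
where $\mathsf T_k$ is one of the statistics below.

### 4.1 Norm Test

For $\eta\in(0,1)$, the approximate norm test and its coordinate-wise version use, respectively,
$$\mathsf T_k=\frac{\operatorname{tr}\widehat\Sigma_k}{\eta^2\|g_k\|^2},\qquad \mathsf T_k=\max_{i\le d}\frac{[\widehat\Sigma_k]_{ii}}{\eta^2[g_k]_i^2}.$$
For these tests we put $\lambda:=\eta^{-2}$.

### 4.2 Inner Product Test

Let $P_k$ be the orthogonal projection onto $g_k^\perp$. For $\vartheta\in(0,1)$ and $\nu\in(0,\infty]$, the approximate augmented inner product test uses
$$\mathsf T_k=\max\left\{\frac{g_k^\top\widehat\Sigma_kg_k}{\vartheta^2\|g_k\|^4},\ \frac{\operatorname{tr}(P_k\widehat\Sigma_k)}{\nu^2\|g_k\|^2}\right\}.$$
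Here we put $\lambda:=\vartheta^{-2}$. In all tests $0/0=0$. If $\mathsf T_k=\infty$, later steps have $b=\infty$ and use exact gradients. This case does not arise on the runs that give our lower bounds.

### 4.3 Adaptive Sampling Methods for Adaptive Gradient Methods

Given $\alpha,v_0>0$, the three updates are as follows.

- **AdaSGD:** $x_{k+1}=x_k-\alpha g_k$.
- **AdAdaGrad-Norm:** $v_k=v_{k-1}+\|g_k\|^2$ and $x_{k+1}=x_k-\alpha g_k/\sqrt{v_k}$.
- **AdAdaGrad:** the preceding update applied to each coordinate separately, with every accumulator started at $v_0$.

## 5 Convergence Analysis

Fix $L,\Delta,\sigma>0$ and $q\in[2,\infty)$.

**Assumption 1** (Smoothness). The gradient $\nabla F$ is $L$-Lipschitz, and $F(x_1)-F^\star\le\Delta$, where $F^\star:=\inf F$.

**Assumption 2** (Bounded $q$th moment). For every $x$, $\mathbb E[\nabla f(x;\xi)]=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^q\le\sigma^q$.

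Define
$$\gamma:=\log_q\lambda,\qquad W:=\Big(\frac{\log\ell}{\varepsilon}\Big)^{1/(q-1)}\ell^{-\gamma},\qquad \mathcal K_q(\varepsilon):=\frac{W\log\ell}{\varepsilon}=\Big(\frac{\log\ell}{\varepsilon}\Big)^{q/(q-1)}\ell^{-\gamma}.$$

**Comparison with existing convergence rates.** The table gives iteration counts at a fixed confidence level.

| Method | Batch size rule | Iterations | Source |
|---|---|---|---|
| AdaGrad-Norm | fixed, $q=2$ | $\widetilde O(\varepsilon^{-2})$ | Faw et al. (2022) |
| SGD | exact test | $O(\varepsilon^{-1})$ | Bollapragada et al. (2018) |
| AdAdaGrad(-Norm) | exact test | $O(\varepsilon^{-1})$ | Lau et al. (2024) |
| SGD | lagged, known variance bound | $O(\varepsilon^{-1})$ | Jastrzębski (2026) |
| AdAdaGrad(-Norm) | any test of Section 4 | $\Omega(\mathcal K_q(\varepsilon))$ | Theorem 3 |
| AdAdaGrad-Norm | approximate norm test | $\Theta(\mathcal K_q(\varepsilon))$ | Theorems 3 and 4 |
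| AdaSGD, small $\alpha$ | approximate norm test, $q=2$ | $e^{(1+o(1))\ell^2/(2\log\lambda)}$ | Theorem 5 |

### 5.1 Convergence Results

**Theorem 3** (Lower bound for AdAdaGrad and AdAdaGrad-Norm). *Fix either method, any test of Section 4, and $\delta\in(0,1)$. For every sufficiently small $\varepsilon$, there is a finite-sum problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 such that*
$$\mathbb P\big(\tau_\varepsilon>c\,\mathcal K_q(\varepsilon)\big)\ge1-\delta.$$

**Theorem 4** (Matching upper bound). *Fix $\delta\in(0,1)$. Under Assumptions 1 and 2, in any dimension and for every sufficiently small $\varepsilon$, AdAdaGrad-Norm with the approximate norm test satisfies*
$$\mathbb P\big(\tau_\varepsilon\le C\,\mathcal K_q(\varepsilon)\big)\ge1-\delta.$$

Both theorems allow arbitrary $\alpha,v_0>0$. Without the AdaGrad normalization, an outlier can also move the iterate a long distance, and the loss is much greater.

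**Theorem 5** (AdaSGD). *Let $q=2$ and let $\varepsilon$ be sufficiently small.*

*(i) Fix $\alpha>0$, any test of Section 4, and $\delta\in(0,1)$. There is a finite-sum problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 on which, with probability at least $1-\delta$,*
$$\tau_\varepsilon>\exp\Big(\frac{\ell^2}{2\log\lambda}-C\ell\log\ell\Big).$$

*(ii) There is $C_\eta$, depending only on $\eta$, such that for $\alpha\le1/(C_\eta L)$ and every problem satisfying Assumptions 1 and 2, the approximate norm test gives*
$$\mathbb E[\tau_\varepsilon]\le\exp\Big(\frac{\ell^2}{2\log\lambda}+C\ell\Big).$$

**Scope of the lower bounds.** The proofs use only an upper bound on the growth of the batch size, so they remain valid if the batch size is capped. They also extend to shuffled epochs. Indeed, the events involved depend on boundedly many draws. After each data point is replicated sufficiently often, these draws are arbitrarily close in total variation to independent ones.

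### 5.2 Outlines of Proofs

The complete proofs are in Appendix A.

*Theorem 3.* The iterate descends a slope of size about $\sqrt\varepsilon$, on which almost all per-sample gradients agree. If the accumulator is about $G_j^2$, the descent lasts $N_j\approx G_j/\varepsilon$ steps. Assumption 2 allows a gradient seen once in $N_j$ batches of size $B_j$ to have size $(N_jB_j)^{1/q}$. Once it is drawn,
$$G_{j+1}\approx(G_j/\varepsilon)^{1/q}B_j^{1/q-1},\qquad B_{j+1}\approx\lambda B_j.$$
The first recursion saturates after $J\approx\log_q\ell$ rounds, when the batch size is only $\lambda^J\approx\ell^\gamma$. Each outlier also lifts the iterate by one step of a staircase, which accounts for the factor $\log\ell$ in $\mathcal K_q$.

*Theorem 4.* We call a step a jump if noise dominates and the batch size grows by nearly the full factor $\lambda$, or more. All other steps together satisfy a strong growth bound, up to an additive $O(\ell^2)$. The size of each jump is limited by the time spent waiting for it. This yields the recursion above as an upper bound.

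*Theorem 5.* For AdaSGD, an outlier of size $G_j$ can raise $F$ by order $G_j^2$. The recursion becomes $G_{j+1}^2\approx G_j^2/(\varepsilon\lambda^j)$. The product of the factors that exceed one is $\exp(\ell^2/(2\log\lambda)+O(\ell))$.

## 6 Concluding Remarks

Exact tests give SGD and AdaGrad-Norm the same order of iteration complexity. The approximate norm test separates them, and in the worst case neither keeps the exact-test rate. An $O(1/K)$ guarantee for the implemented AdAdaGrad(-Norm) that is uniform in the size of the data set therefore needs a different algorithm or an assumption beyond a finite moment. We have not proved matching upper bounds for coordinate-wise AdAdaGrad or for the inner product test. The case of Adam, whose accumulator forgets old outliers, also remains open here.

## Appendix A. Proofs of Main Text

### A.1 Preparatory Definitions and Lemmas

#### A.1.1 A Family of Hard Problems

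We may assume that $\delta$ is rational. The construction takes three inputs:

- an integer $1\le J\le\ell^2$;
- numbers $1=G_0\le G_1\le\dots\le G_J$;
- positive rationals $\delta_0,\dots,\delta_J$ with sum at most $\delta/3$.

For AdaSGD, put $a_j=\alpha G_j$ and $h_j=\alpha$. Put $a_j=\alpha$ for AdAdaGrad-Norm and $a_j=\sqrt2\,\alpha$ for AdAdaGrad, and in both cases $h_j=\alpha\max\{2,v_0^{-1/2}\}/G_j$. The $j$th outlier will move the iterate by about $a_j$, and $h_j$ will bound the step size afterwards.

**The objective.** Let $s=\sqrt{2\varepsilon}$, $e=(1,-1)/\sqrt2$ and $e'=(1,1)/\sqrt2$. Write $x=ue+ye'$ and start at $x_1=0$. Put $y_j=a_1+\dots+a_j$ and
$$I_j=[y_j-a_j/4,\ y_j+a_{j+1}/4],\qquad 0\le j\le J,$$
except that $I_0$ extends to $-\infty$ and $I_J$ to $+\infty$.

Let $\Lambda$ be the $C^1$ function that equals $\Delta/2$ on $I_0$, is constant on each $I_j$, and has $\Lambda''=\beta:=L/22$ on the first half of each gap and $\Lambda''=-\beta$ on the second half. Its value on $I_j$ is
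$$\Lambda_j=\frac\Delta2+\frac\beta{16}\sum_{i=1}^ja_i^2.$$
Since $\Lambda\ge0$ and $\Lambda'$ is $\beta$-Lipschitz, we have $(\Lambda')^2\le2\beta\Lambda$. Define
$$F(x)=\Lambda(y)H(z),\qquad z=\frac{su}{\Lambda(y)},\qquad H(z)=\begin{cases}0,&z\le-3,\\(z+3)^2/4,&-3\le z\le-1,\\z+2,&z\ge-1.\end{cases}$$
Then $F\ge0$ and $F(0)=\Delta$. The gradient $sH'e+\Lambda'(H-zH')e'$ is locally Lipschitz, and almost everywhere
$$\nabla^2F=\Lambda''(H-zH')\,e'e'^\top+\frac{H''}{\Lambda}(se-z\Lambda'e')(se-z\Lambda'e')^\top.$$
We have $0\le H-zH'\le2$ and $0\le H''\le\frac12\mathbf 1\{|z|\le3\}$. Hence $\|\nabla^2F\|\le11\beta+s^2/\Delta\le L$, and Assumption 1 holds. On
$$\Omega_j:=\{x:\ y\in I_j,\ su\ge-\Lambda_j\}$$
the gradient equals $se$, so $\|\nabla F\|^2=2\varepsilon$ there.

**The batch sizes.** Let $B_0=b_1$. Given $B=B_j$ and $G=G_{j+1}$, let $B_{j+1}$ be the batch size returned after a batch with $B-1$ gradients equal to $se$ and one equal to $se-BGe'$. This batch has mean $se-Ge'$ and sample covariance $BG^2e'e'^\top$. Its norm, coordinate-wise, inner product and orthogonality statistics are
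$$\frac{\lambda BG^2}{G^2+s^2},\qquad\frac{\lambda BG^2}{(G-s)^2},\qquad\frac{\lambda BG^4}{(G^2+s^2)^2},\qquad\frac{BG^2s^2}{\nu^2(G^2+s^2)^2}.$$
Since $G\ge1$, each is at most $\lambda(1+3s)B$. Thus $B_{j+1}\le\lambda(1+3s)B_j+1$. As $Js\to0$,
$$B_j\le C\lambda^j\qquad(0\le j\le J).\tag{1}$$

**The data.** Put
$$N_j=\Big\lfloor\frac{\delta_j\Lambda_j}{h_js^2}\Big\rfloor,\qquad\pi_j=\frac1{\delta_jN_jB_j},$$
and suppose that
$$N_j\ge2\delta_j^{-2},\qquad 2B_j^{q-1}G_{j+1}^q\le\sigma^q\delta_j^qN_j\qquad(0\le j<J).\tag{2}$$
Let $\zeta_J=0$. For $j<J$, let $\zeta_j$ equal $-B_jG_{j+1}$ with probability $\pi_j$, equal $B_jG_{j+1}/\delta_j$ with probability $\delta_j\pi_j$, and vanish otherwise. Then $\mathbb E\zeta_j=0$, and (2) gives $\mathbb E|\zeta_j|^q\le\sigma^q$. The probabilities are rational, so all $\zeta_j$ can be realized as functions of one $\xi$ that is uniform on a finite set.

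Set $\zeta(y;\xi)=\zeta_j(\xi)$ for $y\in I_j$, interpolate linearly across the gaps, and define
$$f(x;\xi)=F(x)+\int_0^y\zeta(r;\xi)\,\mathrm dr.$$
Assumption 2 follows from the convexity of $|\cdot|^q$.

**Lemma 6.** *There is a constant $c_0\in(0,1/4]$ with the following property. Suppose that (2) holds. For the two AdaGrad methods, suppose also that*
$$G_1\ge\ell^3,\qquad\sum_{j<J}(G_j/G_{j+1})^2\le c_0.\tag{3}$$
*Then $\mathbb P(\tau_\varepsilon>N_J)\ge1-\delta$.*

*Proof.* Phase $0$ begins at step $1$. Phase $j$ ends with its first batch that contains a sample with $\zeta_j\neq0$, and phase $j+1$ then begins. Phase $j<J$ *succeeds* if it ends within $N_j$ steps and its last batch contains exactly one nonzero value of $\zeta_j$, which is negative.

We claim that if phases $0,\dots,j-1$ succeed, then each of the first $N_j$ steps of phase $j$ that occurs has $x_k\in\Omega_j$ and $b_k=B_j$. We use induction on $k$. By the induction hypothesis, each earlier step is of one of two kinds. A *quiet* step has gradient $se$ and statistic $0$. The *outlier* step ending phase $i$ has gradient $se-G_{i+1}e'$ and sets the batch size to $B_{i+1}$. So $b_k=B_j$, and it remains to locate $x_k$.

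*The coordinate $u$.* In phase $i\ge1$, every AdaGrad accumulator is at least $(G_i-s)^2/2\ge G_i^2/4$. Hence, for all three methods, a quiet step of phase $i$ lowers $u$ by at most $h_is$. An outlier step changes $u$ by at most $\alpha$. Therefore
$$-su\le\sum_{i\le j}\delta_i\Lambda_i+J\alpha s\le\Lambda_j.$$

*The coordinate $y$.* For AdaSGD, $y=y_j$ exactly. For the AdaGrad methods, (3) gives $G_{i+1}\ge2G_i$ and $\Lambda_i\le C(1+i)\le CG_i$. Before the outlier of phase $i$, each accumulator is thus at most
$$v_0+s^2\sum_{m\le i}N_m+\sum_{m\le i}G_m^2\le v_0+C\Lambda_iG_i+2G_i^2\le CG_i^2.$$
That outlier consequently raises $y$ by $a_{i+1}$, up to an error of at most $C(G_i/G_{i+1})^2$. For small $c_0$, these errors sum to at most $\alpha/8$.

Quiet steps of AdAdaGrad-Norm do not change $y$. For AdAdaGrad, the two accumulators $v',v''$ differ by $2s(G_1+\dots+G_i)\le4sG_i$ in phase $i\ge1$, and they are equal in phase $0$. In a quiet step, the ratio of the absolute changes in $y$ and $u$ is
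$$\frac{|v'-v''|}{(\sqrt{v'}+\sqrt{v''})^2}\le\frac{4s}{G_1}.$$
Quiet steps move $u$ by at most $\Lambda_J/s$ in total, so they move $y$ by at most $4\Lambda_J/G_1\le C/\ell\le\alpha/8$. Hence $|y-y_j|\le\alpha/4$, which proves the claim.

Now condition on the success of the phases before $j<J$, and view the later samples as an i.i.d. stream. Phase $j$ can fail in only three ways.

1. The first $N_jB_j$ values of $\zeta_j$ vanish. This has probability at most $\exp(-1/\delta_j)\le\delta_j$.
2. The first nonzero value is positive. This has probability at most $\delta_j$.
3. One of the $B_j-1$ values after the first nonzero one is nonzero. This has probability at most $2B_j\pi_j\le\delta_j$.

So all phases before $J$ succeed with probability at least $1-\delta$. Phase $J$ never ends, and the claim gives $\tau_\varepsilon>N_J$. ∎

#### A.1.2 Technical Lemmas

The next lemma shows that noise which escapes a large batch size increase is controlled by the probability of a moderate increase.

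**Lemma 7.** *Let $X_1,\dots,X_b$ be i.i.d. with mean $\mu$ and $\mathbb E\|X_1-\mu\|^2\le\sigma^2$, and suppose that $\|\mu\|^2\le\varsigma^2:=\sigma^2/b$. Put*
$$Y_i=X_i/b,\qquad g=\sum_iY_i,\qquad Q=\sum_i\|Y_i\|^2,\qquad E_\theta=\{Q>(1-\theta)\|g\|^2\}.$$
*For $\theta,\rho\in(0,1)$ and $p=\mathbb P(E_\rho)$,*
$$\mathbb E\big[\|g\|^2\mathbf 1_{E_\theta^c}\big]\le C_\rho\big(\|\mu\|^2+\theta^{-2}p\,\varsigma^2\big),$$
*where $C_\rho$ depends only on $\rho$.*

*Proof.* Both $\mathbb EQ$ and $\mathbb E\|g-Y_i\|^2$ are at most $2\varsigma^2$, and $g-Y_i$ is independent of $Y_i$. Since $(1-\theta)(1+\theta/2)^2<1$,
$$Y_i\ne0\ \text{ and }\ \|g-Y_i\|\le\tfrac\theta2\|Y_i\|\quad\text{imply}\quad E_\theta.\tag{4}$$
The same holds with $\rho$ in place of $\theta$.

*Large samples are detected.* Let $M=8\varsigma/\rho$ and $\pi=b\,\mathbb P(\|Y_1\|>M)\le2\varsigma^2/M^2\le1/2$. Some $\|Y_i\|$ exceeds $M$ with probability at least $\pi-\pi^2/2\ge3\pi/4$. By independence and Markov's inequality, the probability that some $i$ has both $\|Y_i\|>M$ and $\|g-Y_i\|>4\varsigma$ is at most $\pi/8$. Hence (4) gives $p\ge\pi/2$.

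*The truncated sum.* Define $g'$ and $Q'$ like $g$ and $Q$, using $Y_i\mathbf 1\{\|Y_i\|\le M\}$. Put $a=\mathbb EQ'$ and $m=\|\mathbb Eg'\|$. By Cauchy–Schwarz and independence,
$$m\le\|\mu\|+\sqrt{\pi\,\mathbb EQ}\le\|\mu\|+2\varsigma\sqrt p,\qquad\mathbb E\|g'\|^2\le m^2+a,\qquad\mathbb E[Q'^2]\le a^2+M^2a.$$
Outside an event of probability at most $p+\pi\le3p$, we have $Q'\le(1-\rho)\|g'\|^2$. Therefore
$$a\le(1-\rho)(m^2+a)+\sqrt{3p}\,(a+M\sqrt a).$$
If $\sqrt{3p}\le\rho/2$, Young's inequality gives $\rho a/4\le m^2+3pM^2/\rho$. Otherwise $a\le2\varsigma^2\le24p\varsigma^2/\rho^2$. In both cases $\mathbb E\|g'\|^2\le C_\rho(\|\mu\|^2+p\varsigma^2)$.

*Removing the truncation.* On $E_\theta^c\cap\{\|Y_i\|>M\}$, (4) gives $\|g\|\le3\|g-Y_i\|/\theta$. Summing over $i$ and using independence,
$$\mathbb E\big[\|g\|^2\mathbf 1_{E_\theta^c}\big]\le\mathbb E\|g'\|^2+18\,\theta^{-2}\pi\varsigma^2.$$
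Since $\pi\le2p$, the lemma follows. ∎

For the rest of this subsection the approximate norm test is used. A step $k<\tau_\varepsilon$ is a **jump** if
$$\|\mu_k\|^2<\sigma^2/b_k\qquad\text{and}\qquad b_{k+1}\ge(1-1/\ell)\lambda b_k.$$
Let $j_k$ be the number of jumps before step $k$. A jump requires $b_k<\sigma^2/\varepsilon$, so there are at most $\bar J$ jumps, for a deterministic $\bar J\le C\ell$. It follows that
$$b_k\ge\big((1-1/\ell)\lambda\big)^{j_k}\ge c\lambda^{j_k}.\tag{5}$$

A **horizon** is a bounded random integer $0\le t<\tau_\varepsilon$ such that $\{k\le t\}\in\mathcal F_k$ for every $k$. Given a horizon $t$, let $t_j$ be the number of steps $k\le t$ with $j_k\le j$. This is again a horizon, and $t_{\bar J}=t$. Define
$$S(t)=\sum_{k\le t}\|\mu_k\|^2,\qquad R(t)=\sum_{k\le t,\ k\text{ not a jump}}\|g_k\|^2,\qquad\bar S_j=\mathbb ES(t_j).$$
Let $\Gamma_j=\|g_k\|$ if some $k\le t$ is a jump with $j_k=j$, and let $\Gamma_j=0$ otherwise. By induction on $k$, the iterates have finite second moments, so the expectations below are finite.

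**Lemma 8.** *There is $C_\eta\ge2$, depending only on $\eta$, such that on $\{k<\tau_\varepsilon\}$,*
$$\mathbb E_k\big[\|g_k\|^2\mathbf 1\{k\text{ not a jump}\}\big]\le C_\eta\|\mu_k\|^2+C\ell^2\,\mathbb E_k\big[b_k^{-1}-b_{k+1}^{-1}\big].\tag{6}$$
*Moreover, for every horizon $t$,*
$$\mathbb ER(t)\le C_\eta\mathbb ES(t)+C\ell^2,\tag{7}$$
$$\mathbb E\Gamma_j^2\le C\lambda^{-j}\bar S_j/\varepsilon,\tag{8}$$
$$\mathbb E\Gamma_j\le C+C(\bar S_j/\varepsilon)^{1/q}\lambda^{-j(1-1/q)}.\tag{9}$$

*Proof.* If $\|\mu_k\|^2\ge\sigma^2/b_k$, then $\mathbb E_k\|g_k\|^2\le2\|\mu_k\|^2$ and (6) holds. Otherwise, apply Lemma 7 conditionally on $\mathcal F_k$, with $b=b_k$. On $E_\theta$,
$$\mathsf T_k=\lambda b\,\frac{bQ/\|g\|^2-1}{b-1}\ge(1-2\theta)\lambda b,$$
with $\mathsf T_k=\infty$ if $g=0$. Take $\theta=1/(2\ell)$, so that $E_\theta$ forces a jump. Take $\rho=(1-\eta^2)/4$, so that $E_\rho$ forces $b_{k+1}\ge\frac{1+\lambda}2b_k$. Then $p/b_k\le C\,\mathbb E_k[b_k^{-1}-b_{k+1}^{-1}]$, which proves (6). Summing over $k\le t$ and telescoping gives (7).

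Call $k\le t$ a candidate if $j_k=j$ and $\|\mu_k\|^2<\sigma^2/b_k$. This event lies in $\mathcal F_k$, and the expected number of candidates is at most $\bar S_j/\varepsilon$. At a candidate, (5) gives $\mathbb E_k\|g_k\|^2\le2\sigma^2/b_k\le C\lambda^{-j}$. This proves (8).

For (9) we use the tail bound
$$\mathbb P(\|g_k-\mu_k\|\ge z\mid\mathcal F_k)\le Cb_k^{1-q}z^{-q}\qquad(z\ge4\sigma).\tag{10}$$
For $q=2$ this is Chebyshev's inequality. For $q>2$ we use the Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 4 of the arXiv version). It implies that independent centered vectors $Z_1,\dots,Z_b$ in $\mathbb R^d$ with $\mathbb E\|Z_i\|^q\le\sigma^q$ satisfy
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge2\sigma\sqrt b+r\Big)\le\exp\Big(-\frac{r^2}{3b\sigma^2}\Big)+\frac{C_qb\sigma^q}{r^q}\qquad(r>0),$$
where $C_q$ depends only on $q$. Taking $r=bz/2$ and using $\exp(-x)\le Cx^{1-q}$ gives (10).

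At a candidate we have $\|\mu_k\|\le\sigma$. A union bound over candidates therefore gives
$$\mathbb P(\Gamma_j>z)\le C(\bar S_j/\varepsilon)\lambda^{-j(q-1)}z^{-q}\qquad(z\ge8\sigma).$$
Integrating the minimum of this bound and $1$ proves (9). ∎

### A.2 Convergence Results

#### A.2.1 Proof of Theorem 3

Put $\phi(r)=q^r+r+3$. For integers $r\ge1$,
$$q\phi(r-1)-\phi(r)\ge r,\qquad\phi(r)-\phi(r-1)\ge q^{r-1}\ge r.\tag{11}$$
Let $\kappa_0\ge1$ be a constant to be chosen. Let $J$ be the largest integer with $\kappa_0\phi(J)\le\log W$, and put $\kappa=(\log W)/\phi(J)$. By (11), $\kappa\in[\kappa_0,q\kappa_0]$. Once $\varepsilon$ is small in terms of $\kappa_0$,
$$\tfrac12\log_q\ell\le J\le\log_q(2\ell).$$
Apply the construction with
$$G_j=W\exp\big(-\kappa\phi(J-j)\big),\qquad\delta_j=2^{j-J}\delta/6.$$
Then $G_0=1$. By (11), $\log G_1\ge q^{J-1}\ge\sqrt\ell/q$ and $\sum_j(G_j/G_{j+1})^2\le\sum_{r\ge1}\exp(-2\kappa_0r)$. So (3) holds for large $\kappa_0$.

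We now check (2), with constants that do not depend on $\kappa_0$. Write $r=J-j$. Since $\Lambda_j\ge c(1+j)\ge c2^{-r}J$,
$$N_j\ge c\,4^{-r}G_j\log\ell/\varepsilon.\tag{12}$$
Here $4^J$ is bounded by a power of $\ell$. Hence the rounding in $N_j$ is harmless, and the first condition in (2) holds.

By (1), $B_j\le C\ell^\gamma$. By (12) and the definition of $W$, the second condition in (2) follows from
$$G_{j+1}^q\le c\,2^{-(q+2)r}W^{q-1}G_j.$$
This is equivalent to
$$\kappa\big(q\phi(r-1)-\phi(r)\big)\ge(q+2)r\log2+\log(1/c).$$
By (11), it holds for all $r\ge1$ when $\kappa_0$ is large. Fix such a $\kappa_0$.

Finally, $G_J\ge W\exp(-4q\kappa_0)$, so (12) gives $N_J\ge c\,\mathcal K_q(\varepsilon)$. Lemma 6 completes the proof. ∎

#### A.2.2 Proof of Theorem 4

**Step 1: a descent inequality.** Define
$$w_k=\sqrt{v_{k-1}+\|\mu_k\|^2},\qquad A(t)=\sum_{k\le t}\frac{\|\mu_k\|^2}{w_k}.$$
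The triangle inequality gives $|w_k-\sqrt{v_k}|\le\|g_k-\mu_k\|$. By Cauchy–Schwarz and Young's inequality,
$$\mathbb E_k\frac{\langle\mu_k,g_k\rangle}{\sqrt{v_k}}\ge\frac{\|\mu_k\|^2}{w_k}-\frac{\sigma\|\mu_k\|}{w_k}\Big(\mathbb E_k\frac{\|g_k\|^2}{v_k}\Big)^{1/2}\ge\frac{\|\mu_k\|^2}{2w_k}-\frac{\sigma^2}{2\sqrt{v_0}}\,\mathbb E_k\frac{\|g_k\|^2}{v_k}.$$
Inserting this in the smoothness inequality and summing up to a horizon $t$, we obtain
$$\mathbb EA(t)\le C+C\,\mathbb E\sum_{k\le t}\frac{\|g_k\|^2}{v_k}.$$

Since $\|g_k\|^2/v_k\le\min\{1,\log(v_k/v_{k-1})\}$, the steps with $v_{k-1}\le\ell^2$ contribute at most $1+\log(\ell^2/v_0)$ to the sum. If $v_{k-1}>\ell^2$, then
$$\min\Big\{1,\frac{\|\mu_k\|^2}{v_{k-1}}\Big\}\le\frac{2\|\mu_k\|^2}{w_k^2}\le\frac{2\|\mu_k\|^2}{\ell w_k},$$
and (6) gives
$$\mathbb E_k\Big[\frac{\|g_k\|^2}{v_k}\mathbf 1\{k\text{ not a jump}\}\Big]\le\frac{C\|\mu_k\|^2}{\ell w_k}+C\,\mathbb E_k\big[b_k^{-1}-b_{k+1}^{-1}\big].$$
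For large $\ell$ the first term is absorbed into $\mathbb EA(t)$, and the second telescopes. Thus, for every horizon,
$$\mathbb EA(t)\le C\log\ell+C\,\mathbb E\sum_{k\le t,\ k\text{ a jump}}\frac{\|g_k\|^2}{v_k}.\tag{13}$$

**Step 2: stopping.** Fix an integer $K\ge1$; no constant below depends on it. Put
$$t^\circ=\min\{K,\tau_\varepsilon-1\},\qquad J=\lfloor\log_q\ell\rfloor,\qquad J^*=J+\lceil3\log_\lambda\ell\rceil.$$
Each jump contributes at most $1$ to the sum in (13). Hence $\mathbb EA(t^\circ_{J^*})\le C\log\ell$ and $\mathbb EA(t^\circ)\le C\ell$.

Set $D_j=C_0\log\ell$ for $j\le J^*$ and $D_j=C_0\ell$ for $j>J^*$. Let $t$ be the largest integer at most $t^\circ$ such that $A(k)\le D_{j_k}$ for all $1\le k\le t$. This is a horizon, because $A(k)$ and $j_k$ are $\mathcal F_k$-measurable. By construction $A(t_j)\le D_j$ for all $j$. For a large constant $C_0$, Markov's inequality gives
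$$\mathbb P(t\ne t^\circ)\le\delta/2.\tag{14}$$
From now on, $\bar S_j$ and $\Gamma_j$ refer to this $t$.

**Step 3: the recursion over jumps.** For $k\le t_j$ we have $w_k^2\le v_0+R(t_j)+S(t_j)+\sum_{i<j}\Gamma_i^2$. Hence
$$S(t_j)\le D_j\Big(\sqrt{v_0+R(t_j)+S(t_j)}+\sum_{i<j}\Gamma_i\Big).$$
Take expectations, apply (7) and (9), and use $C\bar S_j^{1/2}\le\bar S_j/(2D_j)+C\ell$. For $j\le\bar J$ this yields
$$\frac{\bar S_j}{D_j}\le C\ell+C\sum_{i<j}(\bar S_i/\varepsilon)^{1/q}\lambda^{-i(1-1/q)}.$$
Note that $(\log\ell/\varepsilon)^{1/q}=(W\ell^\gamma)^{1-1/q}$ and $\ell^\gamma\le\lambda^{J+1}$. By induction, $\bar S_j\le D_jWz_j$, where
$$z_0=C\ell/W,\qquad z_{j+1}=z_j+C\psi_jz_j^{1/q},\qquad\psi_j=\lambda^{(J-j)(1-1/q)}\times\begin{cases}1,&j\le J^*,\\\ell^{1/q},&j>J^*.\end{cases}$$
Since $q\ge2$, the choice of $J^*$ gives $\sum_{j>J^*}\psi_j\le C/\ell$.

We claim that $z_{\bar J}\le C$. For $j\le J$, put $\omega_j=\lambda^{j-J}z_j$. Then $\omega_{j+1}=\lambda\omega_j+C\lambda\omega_j^{1/q}$ for $j<J$. So there is $C_1\ge1$ such that $\omega_{j+1}\le C_1\omega_j^{1/q}$ whenever $\omega_j\le1$. Also $\omega_0\le\exp(-\ell/q)$, because $W=\varepsilon^{-1/(q-1)+o(1)}$.

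Choose a constant integer $r_0\ge1$ with $C_1^2\exp(-q^{r_0-1})\le1$. Since $\ell\ge q^J$, induction gives
$$\omega_j\le C_1^2\exp(-\ell q^{-j-1})\le1\qquad(0\le j\le J-r_0).$$
In particular $z_{J-r_0}\le\lambda^{r_0}$. The sequence $(z_j)$ is increasing and $\sum_{j\ge J-r_0}\psi_j\le C$. Therefore $z_{\bar J}\le\lambda^{r_0}+Cz_{\bar J}^{1/q}$, which proves the claim.

It follows that $\mathbb ES(t)\le C\ell W$. Moreover, (9) gives $\mathbb E\Gamma_j\le C+CW\psi_jz_j^{1/q}$, and $\sum_{j<\bar J}\psi_jz_j^{1/q}\le Cz_{\bar J}\le C$. Define
$$V=\Big(\sum_{j\le J^*}\Gamma_j^2\Big)^{1/2},\qquad U=\sqrt{v_0+R(t)+S(t)}+\sum_{j>J^*}\Gamma_j.$$
Since $W$ exceeds every fixed power of $\ell$, these bounds and (7) give
$$\mathbb EV\le CW,\qquad\mathbb EU\le CW/\ell.\tag{15}$$

**Step 4: conclusion.** Let $t'=t$ if $V\ge W/\ell$, and let $t'=t_{J^*}$ otherwise. This is a horizon, because $V$ is known before step $k$ on the event $\{t_{J^*}<k\le t\}$.

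If $k\le t'$ is a jump with $j_k=j>J^*$, then $\sqrt{v_k}\ge V\ge W/\ell$. Hence $\|g_k\|^2/v_k\le\|g_k\|/\sqrt{v_k}\le\ell\,\Gamma_j/W$. By (13) and (15),
$$\mathbb EA(t')\le C\log\ell+C(J^*+1)+C\ell\,\mathbb EU/W\le C\log\ell.$$

We have $w_k\le U+V$ for $k\le t$, and $A(t)\le C_0\ell$. Separating the cases $V<W/\ell$ and $V\ge W/\ell$ gives
$$\varepsilon t\le S(t)\le A(t)(U+V)\le C_0\ell\,(U+W/\ell)+A(t')V.$$
Apply Markov's inequality to $U$, $V$ and $A(t')$. With probability at least $1-\delta/2$, we get $t\le C_2W\log\ell/\varepsilon=C_2\mathcal K_q(\varepsilon)$ for a constant $C_2$.

Now take $K>C_2\mathcal K_q(\varepsilon)$. By (14), with probability at least $1-\delta$ we have $\tau_\varepsilon-1=t^\circ=t\le C_2\mathcal K_q(\varepsilon)$. ∎

#### A.2.3 Proof of Theorem 5

**Part (i).** Apply the construction with
$$J=\Big\lfloor\log_\lambda\frac1{\varepsilon\ell^4}\Big\rfloor,\qquad G_{j+1}^2=\frac{G_j^2}{\varepsilon\ell^4\lambda^j},\qquad\delta_j=\frac{\delta}{3(J+1)}.$$
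The numbers $G_0=1,\dots,G_J$ increase. Since $\Lambda_j\ge cG_j^2$, we have $N_j\ge cG_j^2/(\varepsilon\ell)\ge2\delta_j^{-2}$. By (1),
$$2B_jG_{j+1}^2\le\frac{CG_j^2}{\varepsilon\ell^4},\qquad\text{whereas}\qquad\sigma^2\delta_j^2N_j\ge\frac{cG_j^2}{\varepsilon\ell^3}.$$
So (2) holds, and Lemma 6 applies. Finally,
$$\log N_J\ge\log G_J^2=\sum_{j<J}(\ell-4\log\ell-j\log\lambda)\ge\frac{\ell^2}{2\log\lambda}-C\ell\log\ell.$$

**Part (ii).** Let $C_\eta$ be as in Lemma 8. We may assume $\tau_\varepsilon>1$. Take $t=\min\{K,\tau_\varepsilon-1\}$, fix $j$, and write $m=t_j\ge1$. Summing the smoothness inequality over $k<m$ gives
$$\alpha\sum_{k<m}\langle\mu_k,g_k\rangle\le F(x_1)-F(x_m)+\frac{L\alpha^2}2\Big(R(m)+\sum_{i<j}\Gamma_i^2\Big).$$
Since $\alpha L\le1/2$, we also have $\alpha\|\mu_m\|^2\le2\alpha L(F(x_m)-F^\star)\le F(x_m)-F^\star$. Therefore
$$\alpha\sum_{k\le m}\langle\mu_k,g_k\rangle\le\Delta+\alpha|\langle\mu_m,g_m-\mu_m\rangle|+\frac{L\alpha^2}2\Big(R(m)+\sum_{i<j}\Gamma_i^2\Big).$$
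The left side has expectation $\alpha\bar S_j$, and
$$\mathbb E|\langle\mu_m,g_m-\mu_m\rangle|\le\Big(\mathbb E\sum_{k\le m}\langle\mu_k,g_k-\mu_k\rangle^2\Big)^{1/2}\le\sigma\bar S_j^{1/2}\le\frac{\bar S_j}4+\sigma^2.$$
Using (7), (8) and $\alpha LC_\eta\le1$, we obtain
$$\bar S_j\le C\ell^2+C\sum_{i<j}\frac{\bar S_i}{\varepsilon\lambda^i},\qquad\text{and hence}\qquad\bar S_j\le C\ell^2\prod_{i\ge0}\Big(1+\frac C{\varepsilon\lambda^i}\Big).$$
The logarithm of the product is at most
$$C+\sum_{0\le i\le\ell/\log\lambda}(\ell-i\log\lambda+C)\le\frac{\ell^2}{2\log\lambda}+C\ell.$$
Since $\varepsilon\,\mathbb Et\le\bar S_{\bar J}$, letting $K\to\infty$ completes the proof. ∎
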